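# Missing Linear Structure in Large Datasets: AppGrad Does Not Converge Globally

Claude

*Autonomous unpublished manuscript*

## Abstract

*AppGrad* is a first order method for Canonical Correlation Analysis (CCA) that replaces each regression of alternating least squares by one gradient step. It is known to converge locally for one canonical pair, and experiments suggested that a random initialization suffices. We prove that it does not. For every $\varepsilon>0$ and every large $k$, there is an open set of datasets on which randomly initialized rank-$k$ *AppGrad* ends up capturing at most an $\varepsilon$ fraction of the total correlation, with probability at least $1-\varepsilon$. Convergence already fails at $k=3$. The failure persists for arbitrarily small step sizes, for a number of inner gradient steps proportional to the condition number, and for the stochastic version with arbitrarily large minibatches. The iterates are attracted to wrong subspaces, inside which their basis rotates forever. The cause is the separate normalization of the two views: with one shared normalization, the method converges from almost every start at the same cost per iteration.

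## 1. Introduction

### 1.1 Background

CCA (Hotelling, 1936) seeks the most correlated linear features of two views $\mathbf X\in\mathbb R^{n\times p_1}$ and $\mathbf Y\in\mathbb R^{n\times p_2}$. It depends on the data through $S_x=\mathbf X^\top\mathbf X/n$, $S_y=\mathbf Y^\top\mathbf Y/n$ and $S_{xy}=\mathbf X^\top\mathbf Y/n$, and we call this triple a dataset. We write $L_1$ and $\kappa$ for the largest eigenvalue and the condition number of $\operatorname{diag}(S_x,S_y)$.

**Definition 1.1.** The canonical correlations $\lambda_1\ge\lambda_2\ge\cdots$ are the singular values of $T=S_x^{-1/2}S_{xy}S_y^{-1/2}$. If $\Phi^\top S_x\Phi=\Psi^\top S_y\Psi=I_k$, the proportion of correlation captured is
$$\mathrm{PCC}=\frac{\|\Phi^\top S_{xy}\Psi\|_*}{\lambda_1+\dots+\lambda_k},$$
where $\|\cdot\|_*$ is the sum of singular values.

Any $S_x,S_y\succ0$ and any $T$ with $\|T\|<1$ arise from data. Forming $T$ is expensive in high dimension. Alternating least squares (Golub & Zha, 1995) avoids this and converges from almost every start when $\lambda_k>\lambda_{k+1}$, but it solves two regressions per iteration. Ma, Lu & Foster (2015) proposed *AppGrad*, which takes a single warm started gradient step on each. It is the case $J=1$ below.

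> **Algorithm 1: *AppGrad* with $J$ inner steps**
>
> **Input:** a dataset, rank $k$, step size $\eta$, integer $J\ge1$.
>
> Draw standard Gaussian $\tilde\Phi\in\mathbb R^{p_1\times k}$, $\tilde\Psi\in\mathbb R^{p_2\times k}$, and replace them by their normalizations from line 1. **Repeat:**
>
> 1. $\Phi=\tilde\Phi(\tilde\Phi^\top S_x\tilde\Phi)^{-1/2}$ and $\Psi=\tilde\Psi(\tilde\Psi^\top S_y\tilde\Psi)^{-1/2}$.
> 2. Do $J$ times: $\tilde\Phi\leftarrow\tilde\Phi-\eta(S_x\tilde\Phi-S_{xy}\Psi)$ and $\tilde\Psi\leftarrow\tilde\Psi-\eta(S_y\tilde\Psi-S_{xy}^\top\Phi)$.

Ma et al. proved local linear convergence for $k=1$ and showed that the solutions are fixed points for every $k$. In their experiments, a random start always captured most of the correlation. This raises three questions. Does *AppGrad* retain the global convergence of alternating least squares? If not, does it at least capture a constant share of the correlation? Would a few more inner steps help?

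### 1.2 Related Work

Wang et al. (2015) reached the same iteration in their work on deep CCA. They noted that it is not gradient descent on the CCA objective and called for an analysis. Ge et al. (2016) and Wang et al. (2016) also record that only local convergence is known. Both obtain globally convergent methods by solving the regressions to a prescribed accuracy, and the latter identify *AppGrad* as the one step version of their warm started scheme. Other guarantees concern different algorithms, based on shift-and-invert (Allen-Zhu & Li, 2017; Gao et al., 2019), two time scales (Bhatia et al., 2018) or an unconstrained loss (Chapman et al., 2024). We know of no earlier proof or disproof of global convergence for *AppGrad* itself.

Cycles are a familiar source of counterexamples in optimization (Goujaud et al., 2023). Ours survive as the step size tends to zero. The proof uses the theory of relative equilibria (Field, 1980; Krupa, 1990) and the method of averaging (Sanders et al., 2007). It also uses the idea of Fisher & Fuller (1958) that widely separated rates stabilize a matrix with suitable pivots. In our remedy, the joint normalization resembles that of Ge et al. (2016), and the potential is of the kind studied by Auchmuty (1989).

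### 1.3 Main Contribution

We answer all three questions in the negative. *Firstly*, for every $k\ge3$, *AppGrad* fails with probability close to one on an open set of datasets. *Secondly*, for large $k$ its limiting PCC can be arbitrarily small. *Thirdly*, both statements hold with up to $c\kappa$ inner steps. That is the order of work gradient descent needs to solve each regression to constant accuracy. We then show that sharing the normalization between the views restores convergence with one inner step.

Section 2 presents these results and the construction behind them. Section 3 treats the stochastic algorithm, and Section 4 concludes. The longer proofs are in the supplementary material.

## 2. Algorithm

### 2.1 A Dynamical Perspective

Put $U=S_x^{1/2}\tilde\Phi$ and $V=S_y^{1/2}\tilde\Psi$. For $U$ of full column rank, let $R_U=(U^\top U)^{1/2}$ and $\hat U=UR_U^{-1}$.

**Lemma 2.1.** *One iteration of Algorithm 1 is*
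$$\begin{aligned}U&\leftarrow U-\big(I-(I-\eta S_x)^J\big)(U-T\hat V),\\ V&\leftarrow V-\big(I-(I-\eta S_y)^J\big)(V-T^\top\hat U),\end{aligned}\tag{1}$$
*and the numerator of PCC is $\|\hat U^\top T\hat V\|_*$.*

*Proof.* We have $S_x^{1/2}\Phi=\hat U$ and $S_y^{1/2}\Psi=\hat V$. Each inner step multiplies $U-T\hat V$ by $I-\eta S_x$, and similarly for $V$. ∎

When $J\eta$ is small, (1) follows the flow
$$\dot U=-S_x(U-T\hat V),\qquad \dot V=-S_y(V-T^\top\hat U).\tag{2}$$
Both are unchanged if $U,V,T$ are multiplied by a common positive constant. We therefore allow $\|T\|>1$ and rescale at the end.

For $k=1$, with $r=\|U\|$ and $s=\|V\|$, the flow satisfies $rs\,\frac{d}{dt}(r+s)-\frac d{dt}(U^\top TV)\le0$. If $r$ and $s$ were always equal, this would give a Lyapunov function. But $rs\,d(r+s)$ is not an exact differential, which leaves room for sustained motion.

The flow commutes with right multiplication by $O(k)$. We look for motion along such symmetries.

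**Definition 2.1.** Let a compact Lie group act orthogonally and commute with a smooth flow $\dot Z=F(Z)$.

- A *wave* (relative equilibrium) is the group orbit of a point $Z_*$ with $F(Z_*)=\Omega\cdot Z_*$ for some infinitesimal generator $\Omega$.
- A wave is *hyperbolic* if the linearization of $F(Z)-\Omega\cdot Z$ at $Z_*$, modulo the tangent space of the orbit, has no eigenvalue on the imaginary axis. It is a *sink* if all these eigenvalues have negative real part.
- A *cascade* is a finite list of hyperbolic waves, of which only the last is a sink, such that every solution leaving one of them along its unstable manifold converges to a later one.

### 2.2 Failure of the *AppGrad* Scheme

**Theorem 2.1.** *For every $\varepsilon\in(0,1)$ there is $k_0$ with the following property. For each $k\ge3$ there are $c>0$ and $\gamma<1$, with $\gamma\le\varepsilon$ if $k\ge k_0$, such that for every large $\kappa_0$ the following holds on a nonempty open set of datasets with $\kappa_0/2<\kappa<2\kappa_0$.*

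*With probability at least $1-\varepsilon$ over the initialization, simultaneously for all $0<\eta\le1/L_1$ and $1\le J\le c\kappa$, the iterates of Algorithm 1 are well defined and*
$$\limsup_{t\to\infty}\mathrm{PCC}(\Phi^t,\Psi^t)\le\gamma .$$

**Remark 2.1.** Because the set is open, it contains datasets with distinct canonical correlations. Exact alternating least squares converges on those. The dimensions $p_1,p_2$ do not depend on $\kappa_0$.

**Remark 2.2.** Any fixed ratio between the step sizes of the two views reduces to equal step sizes by rescaling $\mathbf Y$. The theorem also holds if the initial Gaussian matrices are left unnormalized; see Section 5.5.

### 2.3 The Construction

A *complex feature* is a pair of real features, on which complex numbers act as $2\times2$ real matrices. Its two rows in $U$ or $V$ form a vector in $\mathbb C^k$, which we denote by the name of the feature. A hat denotes the same rows of $\hat U$ or $\hat V$.

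The first view has complex features $a,u,f$ and the second has $b,v$. Each view also has $N\ge2k$ real *decoy* features, with rows $D_U$ and $D_V$. Set
$$S_x=\begin{pmatrix}1+\frac{\nu_2}2&1\\1&1\end{pmatrix}\oplus\nu_1\oplus I_N,\quad 
S_y=\begin{pmatrix}|\beta|^2+\frac{\nu_2}2&\beta\\\bar\beta&1\end{pmatrix}\oplus I_N,\quad 
T=\begin{pmatrix}\Lambda&0\\0&1\\0&\ell\end{pmatrix}\oplus\mu I_N,\tag{3}$$
where $\mu=\varepsilon/8$, $\beta=1+\theta(1-i)$ and $\ell=\theta^{3/4}$. The positive parameters $\theta,\nu_1,\nu_2,1/\Lambda$ are chosen small in this order, independently of $k$ and $N$.

The flow commutes with $O(k)$, with $O(N)$ acting on the decoys, and with multiplication of all complex features by a unit scalar. A column is *parked* if it is the same in $U$ and $V$, is supported on the decoys, has length $\mu$, and is orthogonal to the other columns.

Suppose that two columns hold the leading canonical pairs, and let $w=a-b$ in the other $k-2$ columns. We will show that, as $\Lambda\to\infty$, these other columns obey the *reduced flow*
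$$\begin{aligned}
\dot u&=-u+\hat v-w,&\dot v&=-v+\hat u+\ell\hat f+\bar\beta w,\\
\dot D_U&=-D_U+\mu\hat D_V,&\dot D_V&=-D_V+\mu\hat D_U,\\
\dot f&=\nu_1(-f+\ell\hat v),&\dot z&=-\nu_2w,\qquad w=u-\beta v+z.
\end{aligned}\tag{4}$$
Here the hats refer to the matrices $(u;f;D_U)$ and $(v;D_V)$. The term $w$ pulls $u$ towards $\beta v$, while the correlation pulls $u$ towards $v$. This mismatch makes $u$ and $v$ rotate, and the low variance feature $f$ makes the rotation stable. Let $j_*=\min(2,k-2)$.

**Proposition 2.1.** *The reduced flow has a cascade $W_0,\dots,W_{j_*}$. On $W_j$, exactly $j$ columns rotate with nonzero frequency, the others are parked, and $f=O(\nu_1)$.*

The next proposition shows that a random start finds the rotating state. Let $\Xi_x,\Xi_y$ be independent standard Gaussian matrices and put
$$U(0)=\delta S_x^{1/2}\Xi_x,\qquad V(0)=\delta S_y^{1/2}\Xi_y,\qquad\delta=\mu/\sqrt N.\tag{5}$$

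**Proposition 2.2.** *For every $k\ge3$ and large $N$, the flow (2) with data (3) has a sink with $\mathrm{PCC}<1$. It attracts the start (5) with probability greater than $1-\varepsilon/2$.*

The loss of correlation at this sink is small. However, the rotation changes how the parked columns respond to a constant force: their response coefficient is no longer real. We use this to attach a long chain of correlated features that the parked columns never move into.

**Proposition 2.3.** *For $k\ge5$, one can add $k+3$ complex features to (3) so that Proposition 2.2 remains true, with*
$$\mathrm{PCC}\le4\mu+16(\Lambda+1)/k$$
*at the sink.*

Theorem 2.1 follows by padding both views with uncorrelated features of large variance, which force $\eta$ to be small.

### 2.4 Balanced *AppGrad*

Fix $\rho>0$, take $J=1$, and replace line 1 of Algorithm 1 by
$$R=\Big(\tfrac12\big(\tilde\Phi^\top S_x\tilde\Phi+\tilde\Psi^\top S_y\tilde\Psi\big)+\rho^2I\Big)^{1/2},\qquad\Phi=\tilde\Phi R^{-1},\qquad\Psi=\tilde\Psi R^{-1}.$$
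The cost per iteration and the memory are unchanged. The iteration is now a scaled gradient method for $\frac23\operatorname{tr}R^3-\operatorname{tr}(\tilde\Phi^\top S_{xy}\tilde\Psi)$.

**Theorem 2.2.** *For any dataset, let $0<\rho<\lambda_k$ and $0<\eta\le\rho/(20k^{1/3}L_1)$. For Lebesgue almost every start with $\|U^0\|,\|V^0\|\le2$, the balanced iterates converge, and their limits span top $k$ canonical subspaces. If $\lambda_k>\lambda_{k+1}$, the convergence is eventually linear.*

## 3. Stochastic *AppGrad*

The stochastic algorithm of Ma et al. (2015) takes $J=1$ and draws a minibatch of size $m$ in each iteration. It uses the minibatch covariances for the gradient step and for the normalization that follows. Its minibatch normalization is biased, but the bias vanishes as $m$ grows, so one might expect large minibatches to give convergence. They do not.

**Theorem 3.1.** *Fix a dataset from Theorem 2.1, and let the minibatches be fresh centered Gaussian samples with these covariances. There is $m_0$ such that, for all $m\ge m_0$ and all deterministic step sizes with $0<\eta_t\le1/L_1$, $\sum\eta_t=\infty$ and $\sum\eta_t^2\le1$, stochastic AppGrad satisfies $\limsup_t\mathrm{PCC}\le\gamma$ with probability at least $1-2\varepsilon$.*

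Here PCC is that of the spanned subspaces, computed with the population covariances.

## 4. Conclusions and Future Work

Replacing the regressions of alternating least squares by warm started gradient steps can create stable states that miss nearly all of the correlation. On these states the estimated subspaces are constant, so a stopping rule that watches only the subspaces would report convergence. A shared normalization removes them.

Our examples are very ill conditioned, and we have not estimated their size. They do not contradict the good performance reported on real data. The construction needs three columns, so convergence of the flow (2) from almost every start remains open for $k=1,2$. We also leave open a nonasymptotic global rate for the balanced method.

# Supplementary Material

## 5. Proofs

### 5.1 Preliminaries

**Polar factors.** If $R_U=\operatorname{diag}(r_i)$ and $\delta U=\hat UM+U_\perp$ with $\hat U^\top U_\perp=0$, the derivative of $U\mapsto\hat U$ is
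$$\mathcal J\,\delta U=\hat U\Big[\frac{M_{ij}-M_{ji}}{r_i+r_j}\Big]_{ij}+U_\perp R_U^{-1}.\tag{6}$$
The operator $\mathcal J$ is symmetric and positive semidefinite.

**Slices.** Near a wave one can write $Z=g\cdot\xi$, with $\xi$ in a slice through $Z_*$ transverse to the orbit. The flow then splits as $\dot\xi=\Gamma(\xi)$ and $\dot g=g\,\Omega(\xi)$, where $\Gamma(Z_*)=0$ and $\Omega(Z_*)=\Omega$ (Field, 1980; Krupa, 1990). The linearization in Definition 2.1 is $\mathcal A=D\Gamma(Z_*)$.

The usual theory of equilibria applies to $\Gamma$. A hyperbolic wave persists, with the same stabilizer, under $C^1$ small equivariant perturbations. Unless it is a sink, it attracts only a null set.

Fix a small ball in the slice. Hyperbolic waves have the following property, uniformly over $C^1$ small perturbations.

**(E)** A solution that stays in the ball converges to the perturbed wave. If a solution leaves the ball, its exit point approaches the unperturbed unstable manifold as its starting point tends to $Z_*$ and the perturbation tends to zero.

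The second statement holds because a limit of such exit points has its entire past in the ball. For that statement, the perturbation need only be uniformly small, and it may depend on time. For a sink, (E) gives a basin of fixed size.

**Lemma 5.1.** *A cascade persists under small perturbations that preserve (E), hyperbolicity and the unstable dimensions. Almost every solution starting near its first wave converges to its sink.*

*Proof.* Argue by downward induction along the list. The unstable manifold of a wave meets the boundary of its ball in a compact set, whose points converge to later waves. By (E) and continuity on bounded time intervals, a solution starting near the wave either stays in the ball or converges to a later wave. Those converging to a wave other than the sink form a null set. ∎

**Slow variables.** Let $y$ be an extra variable on which the group acts orthogonally. Consider an equivariant system
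$$\dot Z=F(Z,y),\qquad\dot y=\nu\,G(Z,y),$$
and a hyperbolic wave of $F(\cdot,0)$. We call $G$ the *drive* of $y$. In slice coordinates the system is
$$\dot\xi=\Gamma(\xi,y),\qquad\dot y=-\Omega(\xi,y)\cdot y+\nu G(\xi,y).$$
Assume that the drive has time average zero along the wave. This means $G(Z_*,0)=\Omega\cdot y^\circ$, where we take $y^\circ\perp\ker\Omega$.

Let $\mathcal Ry=-\Omega\cdot y$. Since $\mathcal A$ is hyperbolic and $\mathcal R$ is skew, the equation $\mathcal H\mathcal R=\mathcal A\mathcal H+\partial_y\Gamma$ has a unique solution $\mathcal H$. Define
$$\mathcal Cy=DG(\mathcal Hy,y)-D\Omega(\mathcal Hy,y)\cdot y^\circ,\qquad\mathcal D=-\operatorname*{avg}_t\;e^{-t\mathcal R}\,\mathcal C\,e^{t\mathcal R}.$$
We call $\mathcal D$ the *stiffness* of $y$.

The stiffness can often be computed without slices. If the linearized $Z$ equation with constant input $y$ has a bounded solution, then $-\mathcal Dy$ is the time average of the resulting linearized drive. Indeed, to first order the drive equals $g\cdot(DG-D\Omega\cdot y^\circ)+\frac d{dt}(g\cdot y^\circ)$, and the last term averages to zero.

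Now split $y=(y_1,y_2)$. To *release* $y_1$ means to let it evolve at rate $\nu$ while $y_2$ is held at zero.

**Lemma 5.2.** *Assume the following, allowing an $O(\nu)$ change of parameters.*

1. *$\mathcal D_{11}+\mathcal D_{11}^\top\succ0$.*
2. *For small $\nu\ge0$, the released system has a wave at $\xi=Z_*+O(\nu)$, $y_1=\nu y_1^\circ+O(\nu^2)$, along which the drive of $y_2$ has average zero. Either its generator is zero for all $\nu$, or it acts on $y$ with eigenvalues in $\{0,\pm i\omega_\nu\}$, where $\omega_\nu\to\omega_0\ne0$.*

*Then for small $\nu>0$ this wave is hyperbolic, with the same unstable dimension, and (E) holds as $\nu\to0$. Moreover, the stiffness of $y_2$ at the new wave tends to $\mathcal D_{22}-\mathcal D_{21}\mathcal D_{11}^{-1}\mathcal D_{12}$.*

*Proof of Lemma 5.2.* Let $q$ be the deviation of $y_1$ from the new wave, and write the deviation of $\xi$ as $p+\mathcal H(q,0)$. With $d=|p|+|q|$,
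$$\dot p=\mathcal Ap+O(\nu d+d^2),\qquad\dot q=-\Omega(\xi,y)\cdot q+\nu\big[\mathcal C_{11}q+O(|p|+\nu d+d^2)\big].$$
Choose a symmetric $\mathcal W$ with $\mathcal A^\top\mathcal W+\mathcal W\mathcal A\preceq-I$. Choose $\mathcal K$ with $\mathcal K\mathcal R-\mathcal R\mathcal K=-\mathcal D_{11}-\mathcal C_{11}$, which is possible because the right side has average zero. Put
$$\mathcal V=|q|^2+2\nu\langle q,\mathcal Kq\rangle+C\nu\langle p,\mathcal Wp\rangle .$$
Since $\Omega(\xi,y)$ is skew, it contributes nothing to the derivative of $|q|^2$. Hence
$$\dot{\mathcal V}=\nu\big[-2\langle q,\mathcal D_{11}q\rangle-C|p|^2+O(|p||q|)+O_C(\nu d^2+d^3)\big]$$
up to a nonpositive term. For large $C$, we get $\dot{\mathcal V}\le-c\nu d^2$ on a ball independent of $\nu$.

Lyapunov's inertia theorem now gives hyperbolicity and the unstable dimension. A solution staying in the ball has $\int d^2\,dt<\infty$, so it converges. While in the ball, $|q(t)|^2\le|q(0)|^2+O(\nu)$. Thus $\xi$ obeys a uniformly small perturbation of its original equation, which gives (E).

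For the last claim, let $q=\mathcal Qy_2$ be the steady linear response to $y_2$, and put $e=\nu(1+\|\mathcal Q\|)$. The response of $\xi$ is $\mathcal H(\mathcal Qy_2,y_2)+O(e)|y_2|$, and
$$\mathcal Q\mathcal R_\nu-\mathcal R_\nu\mathcal Q=\nu\big[\mathcal C_{11}\mathcal Q+\mathcal C_{12}+O(e)\big].$$
The nonzero eigenvalues of this commutator stay away from zero, so $\mathcal Q$ is within $O(e)$ of its average $\bar{\mathcal Q}$. Averaging the equation gives $\mathcal D_{11}\bar{\mathcal Q}+\mathcal D_{12}=O(e)$. Therefore $\mathcal Q\to-\mathcal D_{11}^{-1}\mathcal D_{12}$. Substituting into the definition of the stiffness proves the claim. ∎

Subject to assumption 2, variables can thus be released one after another whenever the pivots of block Gaussian elimination on $\mathcal D$ have positive definite symmetric parts.

### 5.2 Proof of Proposition 2.1

We first hold $f=z=0$, and then release $f$ and $z$.

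**Step 1: the case $\theta=0$.** Let $T_0$ equal $1$ on the rows $u,v$ and $\mu$ on the decoys. Let $W_j$ be the orbit of equilibria with $U=V$, in which $j$ columns are orthonormal vectors in the plane of $u$ and the others are parked. The linearization splits into an odd part, $\delta U=-\delta V$, and an even part, $\delta U=\delta V$.

The odd part is $-T_0(T_0^{-1}+2P+\mathcal J)$, where $P$ projects onto the rows $u$. This is minus a product of positive definite operators, so it is stable.

The even part is $-I+T_0\mathcal J$. By (6), on perturbations $\hat UM$ the operator $T_0\mathcal J$ is a projection onto the directions of column rotation. On $U_\perp$ it multiplies each entry by the ratio of the row's correlation to the column's length. Ratio $1$ occurs exactly in the remaining directions tangent to the orbit, ratio $\mu$ is stable, and ratio $1/\mu$ is unstable. So $W_j$ is hyperbolic. Its unstable directions move a parked column towards an unused direction in the plane of $u$. In particular $W_{j_*}$ is a sink.

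By the singular value decomposition, a symmetry makes any unstable vector diagonal. The states with $U=V$ in which each column uses its own decoy direction, and at most its own axis in the plane of $u$, form an invariant subspace. There the columns evolve independently:
$$\dot u=(1/r-1)u,\qquad\dot D=(\mu/r-1)D,\qquad r^2=u^2+D^2.$$
If $u\ne0$, then $D/u\to0$ and $r\to1$. The unstable manifold is an equivariant graph over the unstable space, so these solutions and their symmetric images fill it. Hence the $W_j$ form a cascade.

**Step 2: rotation.** By Lemma 5.1 the cascade persists for small $\theta$. For $j\ge1$, the first column of $W_j$ has $u=re^{i\omega t}$ and $v=se^{i(\omega t+\psi)}$. On $W_2$ the second column is $i$ times the first. Taking the imaginary part of $\bar u\dot u+\bar v\dot v$ gives
$$\omega(r^2+s^2)=(r-s)\sin\psi,$$
so $\omega=O(\theta^2)$. At $t=0$, up to $O(\theta^2)$, equations (4) give
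$$r=1-\operatorname{Re}w,\quad s=1+\operatorname{Re}w,\quad\psi=\operatorname{Im}w,\quad w=r-s-i\psi-\theta(1-i).$$
Thus $r-s=2\theta/3+O(\theta^2)$ and $\psi=\theta/2+O(\theta^2)$, so
$$\omega=\theta^2/6+O(\theta^3).$$
On the whole orbit, $w=c_\theta\hat v$ for a complex number $c_\theta=O(\theta)$.

**Step 3: releasing $f$ and $z$.** Add an input $\varphi$ to $\dot v$, regard $z$ as a second input, and take $(\hat v,w)$ as outputs. Let $M$ be the averaged linear response to constant inputs.

For $j\ge1$, work in the frame rotating with $e^{i\omega t}$. This rotation commutes with the whole group, so the linearization vanishes on the tangent space of $W_j$. Let $\Pi$ be the spectral projection onto that space, and let $\mathcal I,\mathcal O$ be the input and output maps. A constant input $y$ becomes $e^{-i\omega t}y$, and it has a bounded response with tangent part $\omega^{-1}\Pi\mathcal I(ie^{-i\omega t}y)$. Averaging extracts complex linear parts, so
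$$M=\frac i\omega K+M^\circ .$$
Here $K$ is the complex linear part of $\mathcal O\Pi\mathcal I$, and $M^\circ$ has a finite limit as $\theta\to0$. For $j=0$ we have $M=M^\circ$, and we put $K=0$.

By symmetry, $M$ splits into complex $2\times2$ blocks. There is one for each column, except that the rotating pair of $W_2$ splits into rows proportional to $(1,i)$ and to $(1,-i)$. On the last block $K=0$, because tangent vectors produce no such output. On every other block with $j\ge1$, three facts hold.

- $K_{11}=c_0+O(\theta)$ with $c_0>0$. At $\theta=0$, $\Pi$ acts on the even part as an orthogonal projection for the inner product weighted by $T_0^{-1}$. The $(1,1)$ entry of $\mathcal O\Pi\mathcal I$ is $\frac12P\Pi P$. This is symmetric and positive semidefinite, and it has positive trace on the block.
- $K_{12}=O(\theta)$, because at $\theta=0$ the input $z$ is odd.
- $K_{21}=c_\theta K_{11}$ and $K_{22}=c_\theta K_{12}$, because $w=c_\theta\hat v$ on the orbit.

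On every block, $M^\circ_{22}$ has a positive limit. Indeed, at $\theta=0$ the static odd equation gives $w=(I+2\mathcal S)^{-1}z$, where $\mathcal S=P(T_0^{-1}+\mathcal J)^{-1}P$ is positive definite on the rows $u$.

The drives of $(f,z)$ are $(-f+\ell\hat v,-w)$. To first order, $f$ acts as the input $\varphi=\ell f/\varrho$, where $\varrho\in\{r,\mu\}$ is the column length. So on each block
$$\mathcal D=\begin{pmatrix}1-\ell^2M_{11}/\varrho&-\ell M_{12}\\\ell M_{21}/\varrho&M_{22}\end{pmatrix}.$$
Since $\operatorname{Re}M_{11}=O(1/\theta)$ and $\ell^2=\theta^{3/2}$, the first pivot has real part $1+O(\theta^{1/2})$.

If $K=0$, the second pivot is $M^\circ_{22}+O(\ell^2)$. Otherwise it is
$$(M_{22}-c_\theta M_{12})+M_{12}\,\frac{c_\theta\varrho\ell^{-2}+M_{21}-c_\theta M_{11}}{\varrho\ell^{-2}-M_{11}} .$$
The first term is $M_{22}^\circ+O(\theta)$. In the second, $M_{12}=O(\theta^{-1})$, the numerator is $O(\theta^{-1/2})$, and the denominator has order $\theta^{-2}$. So the second term is $O(\theta^{1/2})$.

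Both pivots therefore have positive real part for small $\theta$. Assumption 2 of Lemma 5.2 is trivial at $W_0$. At the other waves it follows from the implicit function theorem, since the generator $i\omega$ is invertible. Releasing $f$ and then $z$, and applying Lemma 5.1, proves the proposition.

The parameters need not depend on $k$ or $N$. Up to symmetry, every wave and every solution in an unstable manifold is one for $k\le4$ with parked columns appended. Also, the linearizations consist of copies of finitely many blocks that do not depend on $k$ or $N$. The same remark applies to $\Lambda$ below. ∎

We record the property of $W_2$ that the chain will use.

**Lemma 5.3.** *Let $k\ge5$. At the sink of (4), let $\chi\in\mathbb C$ be the averaged response of $\hat v$ to a constant input $\varphi$ in a parked column. Then $\operatorname{Im}\chi\ne0$.*

*Proof of Lemma 5.3.* By the last claim of Lemma 5.2, it suffices to compute at $f=z=0$, choosing the perturbations of $f,z$ to make their drives vanish. In the parked column, a constant response satisfies
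$$\delta w=0,\qquad\delta f=\ell\,\delta\hat v,\qquad\delta u=\delta\hat v,\qquad\delta v=\delta\hat u+\ell^2\delta\hat v/\mu+\varphi.$$
Let $c_U,c_V\in\mathbb C$ be the entries of this column's decoy row in the two rotating columns. Write $\hat u=e^{i\omega t}$ and $\hat v=e^{i(\omega t+\psi)}$. By (6),
$$(r+\mu)\,\delta\hat u=\delta u-\hat u\,c_U,\qquad\dot c_U=-c_U-\mu\,\overline{\hat v}\,\delta\hat v .$$
Hence $c_U=-\tilde\mu\,\overline{\hat v}\,\delta\hat v$ with $\tilde\mu=\mu/(1-i\omega)$. Treating $c_V$ in the same way gives
$$(r+\mu)\,\delta\hat u=\delta u+\tilde\mu e^{-i\psi}\delta\hat v,\qquad(s+\mu)\,\delta\hat v=\delta v+\tilde\mu e^{i\psi}\delta\hat u .$$
The limiting value of $1/\chi=\varphi/\delta\hat v$ is therefore
$$s+\mu-\frac{\ell^2}\mu-\frac{1+2\tilde\mu\cos\psi+\tilde\mu^2}{r+\mu}.$$
Its imaginary part is $-2\operatorname{Im}\tilde\mu\,(\cos\psi+\operatorname{Re}\tilde\mu)/(r+\mu)$, which is nonzero because $\omega\neq0$. ∎

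### 5.3 Proof of Proposition 2.2

**Step 1: the limit $\Lambda\to\infty$.** Use $O(k)$ to put the real $2\times k$ matrix $a+b$ in the form (symmetric, $0$). Write
$$U=\begin{pmatrix}\Lambda I_2+A&a_1\\U_0&U_1\end{pmatrix},\qquad V=\begin{pmatrix}\Lambda I_2+B&b_1\\V_0&V_1\end{pmatrix},\qquad T=\Lambda I_2\oplus T_1,$$
with the blocks bounded and $U_1,V_1$ of full column rank.

The two large singular values of $U/\Lambda$ are separated from the others. So there are orthogonal $O_1,O_2$, analytic in $1/\Lambda$, such that $O_1^\top UO_2^\top$ is block diagonal with blocks $\Lambda I+A+O(1/\Lambda)$ and $U_1+O(1/\Lambda)$. Up to $O(\Lambda^{-2})$,
$$O_1=I+\frac1\Lambda\begin{pmatrix}0&-U_0^\top\\U_0&0\end{pmatrix},\qquad O_2=I+\frac1\Lambda\begin{pmatrix}0&a_1\\-a_1^\top&0\end{pmatrix}.$$
The same holds for $V$. Take polar factors, put $w=a_1-b_1$, and write $B^{\rm sk}$ for the skew part of $B$. Then
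$$U-T\hat V=\begin{pmatrix}A-B^{\rm sk}&w+V_0^\top\hat V_1\\U_0&U_1-T_1\hat V_1\end{pmatrix}+O(1/\Lambda),$$
and symmetrically for $V-T^\top\hat U$. The rotation that maintains the form of $a+b$ has speed $O(1/\Lambda)$. In the limit it only translates $a$ and $b$ by the same amount. So in these coordinates the flow extends smoothly to $1/\Lambda=0$.

In the limit, the first two columns obey an autonomous linear system. It is a gradient flow, in a constant metric, of
$$\tfrac12\big(|A-A^{\rm sk}|^2+|B-B^{\rm sk}|^2+|A^{\rm sk}-B^{\rm sk}|^2+|U_0|^2+|V_0|^2\big),$$
so it is exponentially stable. At its equilibrium, (3) gives the equations (4) for $u,v,f,D_U,D_V$, together with
$$\dot a_1=\dot u-\tfrac{\nu_2}2w,\qquad\dot b_1=\beta\dot v+\tfrac{\nu_2}2w.$$
Thus $z=w-u+\beta v$ satisfies $\dot z=-\nu_2w$, and we obtain the reduced flow.

By Lemma 5.1 its cascade persists for large $\Lambda$. The first wave, still called $W_0$, holds the leading pairs in two columns and has the others parked. At the sink,
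$$\|\hat U^\top T\hat V\|_*\le2\Lambda+j_*+(k-2-j_*)\mu+O(\nu_1+1/\Lambda).$$
The optimum has $j_*\sqrt{1+\ell^2}$ in place of $j_*$. Hence $\mathrm{PCC}<1$.

**Step 2: leaving the start.** The matrix $(D_U,D_V)$ evolves by right multiplication. Passing to its column span, we may therefore work with $2k$ decoys for every $N$. Its initial Gram matrix tends to $\mu^2I_{2k}$ as $N\to\infty$.

Start from this limit with the other rows zero. Then $R_U=R_V=rI$, and the amplitudes $d_\pm$ of $(D_U\pm D_V)/2$ satisfy
$$\dot d_\pm=(-1\pm\mu/r)d_\pm,\qquad r^2=d_+^2+d_-^2.$$
So the solution converges exponentially to the state $Z_0$ with all columns parked. By (6), $Z_0$ is a sink for the decoy rows alone.

At $Z_0$, the other rows $Z'$ have the linearization
$$\mathcal L=-\begin{pmatrix}S_x&0\\0&S_y\end{pmatrix}\begin{pmatrix}I&-T/\mu\\-T^\top/\mu&I\end{pmatrix}$$
in each column, with the decoy blocks omitted. Its spectrum is real. For large $\Lambda$, its top eigenvalue $\sigma$ has order $\Lambda$ and is simple over $\mathbb C$. Let $e_*$ be its eigenvector.

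These rows affect $R_U,R_V$ only at second order. While they are small,
$$\dot Z'=\Big(\mathcal L+O\big(e^{-ct}+\sup_{t'\le t}|Z'(t')|^2\big)\Big)Z'.$$
By Gronwall's inequality, as $t,N\to\infty$,
$$Z'(t)=\delta e^{\sigma t}\big(e_*\otimes\xi+o(1)\big)+O(\delta^3e^{3\sigma t}).$$
Each entry of $\xi\in\mathbb C^k$ is the same complex linear functional of the corresponding Gaussian column. This functional is nonzero, because the linearized propagator is invertible and its coefficients converge exponentially to $\mathcal L$. So $\xi$ is a multiple of a standard Gaussian vector.

After a time shift by $\sigma^{-1}\log(1/\delta)$, the solution thus converges in law to the one that leaves $Z_0$ as $e^{\sigma t}e_*\otimes\xi$. By symmetry and a further shift, we may take $\xi=(1,i\xi_2,0,\dots,0)$. With probability at least $1-\varepsilon/4$, the number $\xi_2$ lies in a compact subset of $(0,1]$ that depends only on $\varepsilon$.

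**Step 3: reaching $W_0$.** We show that these limiting solutions converge to $W_0$ when $\Lambda$ is large. Only two columns move, and their decoy rows stay bounded. Let $e_a,e_b$ be the coordinate vectors of $a,b$. There are three ranges of time.

First, let $t'=\Lambda t$ be bounded. As $\Lambda\to\infty$ the decoys freeze, and the other rows obey
$$dU/dt'=S_xe_a\hat b,\qquad dV/dt'=S_ye_b\hat a.$$
Strong unstable manifolds depend continuously on the vector field. Our solution therefore converges to one of the form $U=S_xe_aA'$, $V=S_ye_bB'$, where $A',B'$ are positive diagonal $2\times2$ matrices that increase to infinity. Then $\hat a\to c_aI$ and $\hat b\to c_bI$ with $c_a,c_b>0$, so $(U,V)/t'$ tends to $E=(c_bS_xe_a,\,c_aS_ye_b)$.

Second, let $t'$ be large and $t$ small. The non-decoy rows of $\tilde U=U/t'$ obey
$$t\,\frac{d\tilde U}{dt}=-\tilde U+S_xe_a\hat b-tS_x\tilde U+O(\Lambda^{-1}+t'^{-2}),$$
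where $\hat b$ is computed without the decoys, and similarly for $\tilde V$. Without the last two terms, the orbit of $E$ is a sink: by (6), its eigenvalues are $-1$ and $-2$. Without the error term, there is therefore exactly one solution, up to symmetry, that tends to this orbit as $t\to0$. By contraction in the slice, our solution converges to it at any small fixed $t$ as $\Lambda\to\infty$.

Third, this limit of $(U,V)/\Lambda$ solves (2) with $T=e_ae_b^\top$, starting from the origin. Use eigenbases of the $2\times2$ complex blocks in (3). By uniqueness the solution lies in the invariant subspace where $U_i=(e_a)_im_i$ with real scalars $m_i$, and similarly for $V$. With eigenvalues $p_i$ and weights $\pi_i=|(e_a)_i|^2>0$,
$$\dot m_i=p_i(\hat b-m_i),\qquad\hat a=\frac{\sum\pi_im_i}{(\sum\pi_im_i^2)^{1/2}} .$$
For $t>0$ we have $0<m_i\le1$. Hence $\hat a\ge\min\pi_i$ and $\hat a\ge(\sum\pi_im_i)^{1/2}$. It follows that $\liminf\hat a\ge(\liminf\hat b)^{1/2}>0$, and the same holds with $a,b$ exchanged. Both lower limits must be $1$, so the solution tends to $(e_a,e_b)$.

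By the linear system in Step 1, this is a sink for the two columns, and it persists for large $\Lambda$. This proves convergence to $W_0$, uniformly on the compact set of $\xi_2$.

For large $N$, the solution from (5) therefore enters the neighborhood of $W_0$ given by Lemma 5.1 with probability greater than $1-\varepsilon/2$. Its law has a density, so on that event it converges to the sink almost surely. ∎

### 5.4 Proof of Proposition 2.3

**The generator.** The sink has $k-4$ parked columns and four others, which we call active. Its stabilizer contains multiplication by unit scalars combined with rotations of the two pairs of active columns. So the active columns form complex matrices with two columns. We may use the group $O(k)\times O(N)$ and write their motion as $(U,V)e^{\Omega t}$. Here $\Omega$ is a skew-Hermitian $2\times2$ matrix that tends to $\operatorname{diag}(0,i\omega)$ as $\Lambda\to\infty$.

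Such a generator is always singular. Indeed, (2) gives $U+S_x^{-1}U\Omega=T\hat V$. If $\Omega$ were invertible, we could multiply by $\hat U^\top$ on the left and $\Omega^{-1}$ on the right, add the same identity for $V$, and take real traces. A symmetric matrix times a skew one has trace zero, so we would get
$$\operatorname{tr}(\hat U^\top S_x^{-1}\hat UR_U)+\operatorname{tr}(\hat V^\top S_y^{-1}\hat VR_V)=0.$$
This is impossible, as both terms are positive. Thus $\Omega$ has one zero and one nonzero eigenvalue. The argument also applies to the nearby waves constructed below.

**The chain.** Add complex features $g_1,\dots,g_{k+3}$, alternately to the first and second view. Each is uncorrelated with the rest of its own view, so its variance is its rate in (2). Extend $T$ by an entry $\tau_0$ between $g_1$ and $v$, and entries $\tau_j$ between $g_j$ and $g_{j+1}$.

Also add an entry $\alpha_j$ between $g_j$ and whichever of $a,b$ lies in the other view. Since $\hat a$ and $\hat b$ do not vanish on $\ker\Omega$, exactly one value of $\alpha_j$ makes the drive of $g_j$ average to zero. At the original sink, $\alpha_j=0$ for $j\ge2$, and $\alpha_1/\tau_0\to0$ as $\Lambda\to\infty$.

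These entries ensure assumption 2 of Lemma 5.2 at each release. Restrict to states fixed by the stabilizer, and write $g_j=\nu\tilde g$ with $\tilde g$ vanishing on $\ker\Omega$. The wave equations are $\Gamma=0$ and $G-\tilde g\,\Omega(\xi,\nu\tilde g)=0$. At $\nu=0$, their Jacobian in $\xi$ and $(\tilde g,\alpha_j)$ is block triangular with invertible diagonal blocks. The implicit function theorem gives the wave. The later $\alpha$'s are then readjusted by $O(\nu)$.

It remains to choose the $\tau_j$ so that all pivots of the stiffness of $(g_j)$ have positive definite symmetric parts.

**Parked columns.** Put $t_j=\tau_j/\mu$. In each parked column the stiffness is a complex tridiagonal matrix with off-diagonal entries $-t_j$. Its pivots are
$$d_1=1-\tau_0^2\chi_\Lambda/\mu,\qquad d_{j+1}=1-t_j^2/d_j,$$
where $\chi_\Lambda$ does not depend on the $\tau_j$. The slice equations are smooth in $1/\Lambda$, so $\chi_\Lambda\to\chi$. By Lemma 5.3 we may take $\Lambda$ so large that $\chi_\Lambda$ is not real. Take $\tau_0>0$ small. Then $d_1$ is close to $1$ and is not real.

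Let $t_*=1/(4\mu)\ge2$, and define $\vartheta\in(0,\pi/2)$ by $\cos\vartheta=1/(2t_*)$. As $t_1^2$ increases from $0$ to $|d_1|^2/\operatorname{Re}d_1$, the angle $|\arg d_2|$ moves continuously from $0$ to $\pi/2$. Choose $t_1\le2$ so that $\arg d_2=\pm\vartheta$. Then $0<\operatorname{Re}d_2\le1$, so $|d_2|\le2t_*$.

Set $t_2^2=|d_2|t_*$, and $t_j=t_*$ for $j\ge3$. Because
$$1-t_*e^{\mp i\vartheta}=t_*e^{\pm i\vartheta},$$
we get $d_j=t_*e^{\pm i\vartheta}$ for every $j\ge3$. All of these pivots have real part $1/2$, however long the chain is. Note that $\tau_j^2\le1/8$ for all $j$, and $\tau_j=1/4$ for $j\ge3$.

**Active columns.** Here $\|R_U^{-1}\|,\|R_V^{-1}\|\le\sqrt2$. The stiffness is block tridiagonal. Its off-diagonal blocks have norm at most $\sqrt2\,\tau_j$, and its diagonal blocks are $I+O(\tau_0^2),I,\dots,I$. If a pivot is within $1/2$ of $I$, the next is within $4\tau_j^2\le1/2$ of $I$. So all pivots have positive definite symmetric parts.

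**Conclusion.** Release $g_1,g_2,\dots$ in turn. By Lemma 5.2, each release gives a sink whose basin contains a neighborhood independent of the new variance $\nu$. Under (5), the new rows start at size $O(\sqrt\nu)$, and they move by $O(\nu)$ in bounded time. A compact subset of the old basin reaches that neighborhood in bounded time. So for small $\nu$, the probability of attraction stays above $1-\varepsilon/2$.

The final sink still has $k-4$ parked columns, and $\|T\|\le\Lambda+1$. Hence $\|\hat U^\top T\hat V\|_*\le4(\Lambda+1)+k\mu$. On the other hand, the pairs $(g_3,g_4),(g_5,g_6),\dots$ give a real $k\times k$ submatrix of $T$ with all diagonal entries $1/4$. Thus $\lambda_1+\dots+\lambda_k\ge k/4$, and the bound on PCC follows. ∎

### 5.5 Proof of Theorem 2.1

Take $k_0>32(\Lambda+1)/\varepsilon$. Use the data of Proposition 2.3 if $k\ge k_0$, and those of Proposition 2.2 otherwise. Choose $\gamma$ as in the theorem and larger than the PCC of the sink. Let $\mathcal B$ be a compact subset of its basin that has probability at least $1-\varepsilon/2$ under (5). Write $F$ for the vector field (2).

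After some fixed time, the flow keeps $\mathcal B$ and a small tube around the sink inside a tube of half the radius. Gronwall's inequality on successive intervals of that length gives $h_0>0$ with the following property.

**(R)** Let $Z^{t+1}=Z^t+h_t(F(Z^t)+e_t)$, with $\operatorname{dist}(Z^0,\mathcal B)\le h_0$, $0<h_t\le h_0$ and $\sum h_t=\infty$. Suppose $\sum h_t|e_t|\le h_0$ over every run of consecutive steps of total length at most $1$. Then $Z^t$ stays in a fixed compact set of full rank states, and eventually $\mathrm{PCC}<\gamma$. The bound on $e_t$ is needed only while $Z^t$ is in that compact set.

**Padding.** Add $N'$ uncorrelated features of variance $L$ to each view. Divide $T$ by $H=\delta\sqrt{LN'}$. For large $L$ this is a valid dataset, and $\kappa$ is a fixed multiple of $L$. Multiplying the iterates by $H$ restores the original $T$.

Fix $N'$ large, independently of $L\ge1$. With probability at least $1-\varepsilon/2$, the initial Gram matrices $\Xi_x^\top S_x\Xi_x/(LN')$ and $\Xi_y^\top S_y\Xi_y/(LN')$ are as close to $I$ as we wish. The old rows of the rescaled start then agree with (5) up to a factor close to $I$. So with probability at least $1-\varepsilon$ they lie within $h_0/4$ of $\mathcal B$. The new rows have norm at most $H$.

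Let $h=J\eta$ and suppose $\eta L\le3/2$. By (1), each iteration multiplies the new rows by $(1-\eta L)^J$, which has absolute value at most $e^{-Lh/3}$. They fall below any fixed threshold after time $O(h+L^{-1}\log L)$. During that time the old rows move at bounded speed.

Afterwards the old rows follow $F$ with step $h$. The error $e_t$ is $O(h)$ plus a term controlled by the new rows. Hence (R) applies when $L$ is large and $h$ is below a constant independent of $L$. The last condition holds for all $J\le c\kappa$.

**Openness.** Fix $L$. On matrices with $0\preceq\eta S\preceq2I$, the map $S\mapsto h^{-1}(I-(I-\eta S)^J)$ is $1$-Lipschitz. A perturbation of the dataset therefore changes $e_t$ and the new rows by amounts that tend to zero with its size, uniformly in $\eta$ and $J$. For nearby datasets, $\eta\le1/L_1$ implies $\eta L\le3/2$. So (R) still applies. ∎

For the unnormalized Gaussian start, divide all covariances by $LN'$. The old rows of the rescaled start are then exactly (5), and the same proof applies. In that case $\|U^0\|$ and $\|V^0\|$ are close to $1$, so Theorem 2.2 applies to the same start.

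### 5.6 Proof of Theorem 3.1

Let $\zeta_t$ be the largest norm of the errors, in whitened coordinates, of the three minibatch covariances and of the inverses of the two within-view covariances. The $\zeta_t$ are independent and identically distributed. By the moments of Wishart and inverse Wishart matrices, $\mathbb E\zeta_t^2\to0$ as $m\to\infty$.

On a compact set of full rank states, the stochastic update differs from the batch update by at most $C\eta_tB_t$, where $B_t=\zeta_t+\zeta_{t-1}+\zeta_t\zeta_{t-1}$. Apply Kolmogorov's inequality separately to even and odd $t$. Since $\sum\eta_t^2\le1$,
$$\sup_{t_1}\Big|\sum_{t\le t_1}\eta_t(B_t-\mathbb EB_t)\Big|\to0$$
in probability as $m\to\infty$, uniformly in the step sizes. Also $\mathbb EB_t\to0$.

For large $m$, with probability at least $1-\varepsilon$, the sums $\sum\eta_tB_t$ are therefore as small as we wish over all runs of length at most $1$. The padded rows contract, so these errors keep them small after the initial phase. Property (R) then applies as in Section 5.5. ∎

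### 5.7 Proof of Theorem 2.2

Put $Z=(U;V)$, $\mathcal P=\operatorname{diag}(S_x,S_y)$ and $\mathcal T=\begin{pmatrix}0&T\\T^\top&0\end{pmatrix}$. Then $R=(Z^\top Z/2+\rho^2I)^{1/2}$. The function
$$\mathcal E(Z)=\tfrac23\operatorname{tr}R^3-\tfrac12\operatorname{tr}(Z^\top\mathcal TZ)$$
is analytic, with $\nabla\mathcal E=ZR-\mathcal TZ$. One iteration adds $\Delta=-\eta\mathcal P\,\nabla\mathcal E\,R^{-1}$ to $Z$.

**Descent.** Initially $\mathcal E\le12k$. In terms of the eigenvalues $r_i$ of $R$, we have $\mathcal E\ge\sum(\frac23r_i^3-r_i^2)$. So $\|R\|\le r_*=4k^{1/3}$ on this sublevel set. Since $\eta L_1\le\rho/(5r_*)$, we have $\|R\|\le1.1r_*$ along the next step.

An odd scalar function applied to singular values keeps its Lipschitz constant in the Frobenius norm. Hence $\nabla\mathcal E$ is $2.5r_*$-Lipschitz along the step. Also
$$\langle\nabla\mathcal E,\Delta\rangle=-\eta^{-1}\operatorname{tr}(\Delta^\top\mathcal P^{-1}\Delta R)\le-5r_*\|\Delta\|_F^2.$$
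So $\mathcal E$ decreases by at least $3r_*\|\Delta\|_F^2$, and $\|\Delta\|_F$ is comparable to $\|\nabla\mathcal E\|_F$. For an analytic function, a bounded sequence with these two properties converges to a critical point (Absil et al., 2005).

**Critical points.** Rotate the columns so that $R$ is diagonal. The columns are then orthogonal. Each is either an eigenvector of $\mathcal T$ with eigenvalue $r_i$, or zero with $r_i=\rho$.

Suppose the $r_i$ are not $\lambda_1,\dots,\lambda_k$. Since $\rho<\lambda_k$, there is a unit eigenvector orthogonal to all columns whose eigenvalue $\lambda$ exceeds some $r_i$. Moving column $i$ in that direction has second derivative $r_i-\lambda<0$. The Jacobian of the iteration is the identity minus a positive definite operator times the Hessian. It therefore has an eigenvalue greater than $1$.

The map $Z\mapsto\Delta$ has Lipschitz constant at most $\eta L_1(1+1/\rho)<1$, so the iteration is a diffeomorphism. For a diffeomorphism, the starts that converge to fixed points with an expanding eigenvalue form a null set (Lee et al., 2019). Thus for almost every start, the limit consists of top $k$ eigenvectors of $\mathcal T$. These are top $k$ singular pairs of $T$.

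**Rate.** Let $\lambda_k>\lambda_{k+1}$. Orthogonally to the column span, the Hessian has eigenvalues $r_i-\lambda>0$. Within the span, write $Z=QM$ with $Q$ an orthonormal basis. Then $\mathcal E$ is $\frac23\operatorname{tr}(MM^\top/2+\rho^2I)^{3/2}$ minus a linear function of $MM^\top$, and this has positive definite Hessian in $MM^\top$. So the Hessian of $\mathcal E$ is positive definite transverse to the $O(k)$ orbit. Locally $\mathcal E-\min\mathcal E\le C\|\nabla\mathcal E\|_F^2$, and the descent inequality gives linear convergence. ∎
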